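\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cb}{\bar{\mathcal{C}}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title{Group-Fair Learning with Arbitrary Objectives\\ and Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
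\maketitle

\begin{abstract}
A learner that minimizes average error can be reused to minimize any Lipschitz function of the error rates of $K$ overlapping groups. The reduction that shows this, due to Alabi, Immorlica and Kalai, calls the learner a number of times exponential in $K$. We prove that $\tilde O(K/\eps^2)$ calls suffice for every such objective, convex or not, even when the classifier cannot see group membership. For $K\geq 1/\eps^2$, this is optimal among black-box reductions up to logarithmic factors. The reduction takes polynomial time apart from optimizing the objective on explicit tables, a task that involves no learning. This characterizes the objectives for which fair learning is as easy as agnostic learning: they are exactly those that can be optimized efficiently on a table. Among them are sums of concave functions of false positive and false negative rates, for which any reduction that merely randomizes over the learner's outputs needs $2^{\Omega(K)}$ calls. The method extends beyond groups, to any objective measured by auditing a bounded number of random individuals.
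\end{abstract}

\section{Introduction}

The number of groups that a decision-maker must consider grows quickly. A lender that monitors its errors by race, sex, age, disability and region, and by pairs of these attributes, is already monitoring hundreds of overlapping groups. It may be forbidden to use some of these attributes when it decides on a loan. It typically has one tool, a training procedure that minimizes average error. We ask how much this tool can accomplish.

The lender's problem has the form
\begin{equation}\label{eq:problem}
\min_{c\in\Cb} f(\ell_1(c),\ldots,\ell_K(c)),
\end{equation}
where $\Cb$ is a family of classifiers, each $\ell_k(c)$ is the false positive or false negative rate of a group, and $f$ expresses the desired balance of performance and fairness. \citet{AIK18} argued that there is no reason for $f$ to be convex. Disparities among approved applicants are non-convex, and so is an objective as simple as
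\begin{equation}\label{eq:sqrt}
f(l)=\frac1K\sum_{k=1}^K\sqrt{l_k}.
\end{equation}
They proved that every Lipschitz $f$ can nonetheless be minimized to within $\eps$ using an agnostic learner for $\Cb$. Their reduction searches a grid of about $(5\sqrt K/\eps)^K$ loss vectors, so it is polynomial only for constant $K$. To our knowledge, the reductions that scale to many overlapping groups all need convexity, or a decomposition into a few convex problems.

There is a real obstacle. The usual reductions output a \emph{mixture}, that is, a probability distribution over classifiers returned by the learner. Theorem~\ref{thm:mixture} shows that a reduction of this kind needs $2^{\Omega(K)}$ calls even for the objective (\ref{eq:sqrt}). We show that the obstacle disappears if the returned classifiers may be used as \emph{features} of the final decision rule, as they are in boosting. Such a rule is generally not in $\Cb$, but it reads no attribute that the returned classifiers do not read.

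To state the result, call the following task \emph{planning}. We are handed a table that lists $n$ people and the probability that each belongs to each group. We may accept each person with any probability we like, and we wish to minimize $f$. There is no hypothesis class in this task, and nothing to learn.

\medskip\noindent
\textbf{Theorem \ref{thm:main} (Informal version).} \emph{For any Lipschitz $f$ and any $K$ groups of probability at least $p$, one can find a classifier whose objective is at most $\eps$ above the optimum of (\ref{eq:problem}) using $O(K\log(2/p)/\eps^2)$ calls to an agnostic learner for $\Cb$, as many calls to a planner, and $\poly(K,1/\eps,1/p)$ further time and examples.}

\medskip\noindent
The difficulty of the class and the difficulty of the objective can therefore be dealt with separately. Planning is itself a special case of (\ref{eq:problem}), so we obtain a characterization (Corollary~\ref{cor:char}): a family of objectives can be learned efficiently over every agnostically learnable class if and only if it can be planned efficiently.

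The algorithm maintains a model that predicts group memberships from the permitted features. It uses the learner to make the model accurate on the classifiers in $\Cb$. It then plans on a population simulated from the model, turns the plan into a classifier, and checks that classifier on real data. If the check succeeds we are done. If it fails, the classifier has exposed an error in the model, and we correct it. Progress is measured by the quality of the model and never by the value of $f$, which is why local minima of $f$ play no role.

\smallskip\noindent
\textbf{Non-convex objectives in polynomial time.} For (\ref{eq:sqrt}), and for other sums of concave functions of the $\ell_k$, planning is submodular minimization. These objectives can thus be learned in time polynomial in both $K$ and $1/\eps$ (Corollary~\ref{cor:concave}). For an arbitrary Lipschitz $f$, planning takes time $(2K)^{O(1/(p\eps^2))}$. This gives a polynomial-time approximation scheme for any number of groups of constant probability (Corollary~\ref{cor:menu}).

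\smallskip\noindent
\textbf{Objectives without groups.} Some criteria compare individuals with one another, such as the probability that two similar people receive different decisions. Any bounded criterion that looks at a constant number of random individuals can be optimized with $\poly(1/\eps)$ calls to the learner (Corollary~\ref{cor:audit}).

\smallskip\noindent
\textbf{Optimality.} Every black-box reduction needs $\tilde\Omega(K\min\{K,1/\eps^2\})$ calls, whatever its running time and however it combines the learner's outputs (Theorem~\ref{thm:lower}).

\smallskip\noindent
\textbf{Organization.} Related work and notation come next. Section~\ref{sec:group} gives the reduction, Section~\ref{sec:apps} its applications, and Section~\ref{sec:lower} the lower bounds. The longer proofs are in the appendix.

\section{Related Work}

\textbf{Reductions in fair classification.}
\citet{NRSA15} reduce concave and ratio-of-linear performance measures to cost-sensitive classification. \citet{ABDLW18} and \citet{KNRW18} handle linear constraints on very many groups, and \citet{CHKV19} handle linear-fractional constraints through families of linear ones. The result we improve directly is the classification corollary of \citet{AIK18}. Like theirs, our reduction allows any Lipschitz objective, needs group membership only during training, and leaves the distribution of features unchanged. Unlike theirs, it needs the legal classifiers to be closed under post-processing as well as randomization.

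\medskip\noindent
\textbf{Post-processing and omniprediction.}
Solving a decision problem on a simulated population is the idea behind omnipredictors \citep{GKRSW22} and loss outcome indistinguishability \citep{GHKRW23}. From the latter we take the principle that a simulation should be faithful on both the benchmark class and one's own decisions. The closest result is that of \citet{HLRY23}, who allow Lipschitz combinations of group objectives and constraints. Their groups are disjoint and visible to the classifier, so $K$ overlapping groups must be split into as many as $2^K$ cells. \citet{GGJKMR23} handle visible overlapping groups at polynomial cost, for error minimization under linear constraints. \citet{DGKKRS22} replace a hidden sensitive attribute by a multiaccurate proxy. \citet{XZ24} threshold linear combinations of predicted memberships, as we do, in order to meet linear constraints. Their accuracy guarantee depends on the distance to the true conditional probabilities.

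\medskip\noindent
\textbf{Multiaccuracy and calibration in high dimension.}
Our model is trained by a multiplicative form of the standard procedure for multiaccuracy \citep{TTV09,HKRR18}. Asking it to be faithful on all threshold rules at once would be decision calibration \citep{ZKSME21}, and auditing that property is as hard as agnostically learning halfspaces \citep{GHR24}. Multi-class omniprediction for all Lipschitz losses even needs a number of examples exponential in the number of classes \citep{ROK26}. We avoid these costs by checking only the rules that the planner selects. Updating a model only when a query reveals an error is familiar from \citet{HR10}.

\medskip\noindent
\textbf{Regularity and lower bounds.}
Lemma~\ref{lem:net} is a weak regularity argument in the style of \citet{FK99}, and Corollary~\ref{cor:audit} uses the sampling idea of \citet{FKV04}. Our black-box model is similar to the one that \citet{CGKRST26} use for multiaccuracy oracles. Answering queries with weak noisy copies of a label is a device from lower bounds for boosting \citep{Freund95}.

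\section{Mathematical Notation}

We write $[n]=\{1,\ldots,n\}$, $\ind[\cdot]$ for an indicator, and $\conv$ for the convex hull. For vectors, $\|v\|=\max_k|v_k|$, and $\|v\|_2$ is the Euclidean norm. A function $f$ is $L$-Lipschitz if $|f(u)-f(v)|\leq L\|u-v\|$ for all $u,v$, and Lipschitz if this holds with $L=1$. \citet{AIK18} use the Euclidean norm, which changes $L$ by a factor of at most $\sqrt K$. Arithmetic operations and evaluations of $f$ have unit cost. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

\section{Group Objectives}\label{sec:group}

An individual is a random element $z\in\calZ$ with an unknown distribution $\mu$, from which we can sample. The features that a classifier may read are $x=x(z)\in\calX$. The label and the protected attributes are part of $z$ but need not be part of $x$. A \emph{classifier} is a function $c:\calX\to[0,1]$ that gives the probability of acceptance.

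A \emph{group} is an efficiently computable function $g_k:\calZ\to[0,1]$, usually an indicator. Groups may overlap arbitrarily. Let $p_k=\E[g_k]$, and assume that a lower bound $0<p\leq\min_k p_k$ is known. The \emph{rate vector} $\rho(c)\in[0,1]^K$ is given by
\[
\rho_k(c)=\E[g_k(z)c(x)]/p_k .
\]
If $g_k$ indicates the negative examples of a sensitive group, then $\rho_k$ is that group's false positive rate. If it indicates the positive examples, then $1-\rho_k$ is the false negative rate. So (\ref{eq:problem}) is the problem of minimizing a function of $\rho(c)$. From now on objectives are written in terms of rates, and $\opt(f)=\inf_{\bar c\in\Cb}f(\rho(\bar c))$.

\begin{definition}[Agnostic learner]
An agnostic learner $M$ for $\Cb$ takes $\tau,\delta>0$ and examples $(x,y')$ with binary labels. It runs in time $\poly(1/\tau,1/\delta)$ and outputs an efficiently computable classifier $h$. With probability at least $1-\delta$, $\E|h(x)-y'|\leq\inf_{\bar c\in\Cb}\E|\bar c(x)-y'|+\tau$.
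\end{definition}

We need this guarantee only when $x$ is distributed as it is under $\mu$. The error is linear in the classifier, so a learner for $\Cb$ is also a learner for $\conv\Cb$, and our guarantees hold against mixtures too.

Given $q:\calZ\to[-1,1]$, draw $z\sim\mu$ and set $y'=1$ with probability $(1+q(z))/2$. Then $\E|h(x)-y'|=\E[(1+q)/2]-\E[qh]$. One run of $M$ on such examples therefore gives, with high probability, a classifier $h=M_\tau(q)$ with
\begin{equation}\label{eq:oracle}
\E[qh]\geq\sup_{\bar c\in\Cb}\E[q\bar c]-\tau .
\end{equation}
This is what we count as one call.

\begin{definition}[Planner]
A \emph{table} is a matrix $A\in[0,1]^{n\times K}$ with no zero column. Its \emph{mass} is its smallest column mean. Decisions $t\in[0,1]^n$ have rates
\[
\rho^A_k(t)=\frac{\sum_i t_iA_{ik}}{\sum_iA_{ik}},
\]
and $F(A)=\{\rho^A(t):t\in[0,1]^n\}$ is the feasible set of the table. A \emph{planner} is any procedure that, given $A$, returns a list of points of $F(A)$.
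\end{definition}

The main example is a planner that returns one approximate minimizer of $f$ over $F(A)$. When the rows of $A$ come from points $x_1,\ldots,x_n$, we abbreviate $\rho^A(h(x_1),\ldots,h(x_n))$ to $\rho^A(h)$.

Algorithm~\ref{alg:main} maintains a model $\eta=(\eta_1,\ldots,\eta_K):\calX\to(0,1]^K$, in which $\eta_k(x)$ stands in for $g_k(z)$. The error of the current model on a classifier $h$ is
\[
\Delta_k(h)=\E[(g_k-\eta_k)h]/p_k .
\]

\begin{algorithm}[t]
\caption{\textsc{PlanAndCheck}: Learning with an arbitrary planner}\label{alg:main}
\textbf{Input:} accuracy $\eps$, bound $p$, examples from $\mu$, agnostic learner $M$, planner $P$.

\smallskip
Set $\beta=\eps/10$, $J=\lceil K/\beta^2\rceil$, and $\eta_k\equiv p$ for all $k$. Run \textsc{Fit}$(k)$ for each $k$. Then repeat:
\begin{enumerate}\itemsep0pt
\item Draw fresh $x_1,\ldots,x_n$, set $A_{ik}=\eta_k(x_i)$, and get a list of points from $P(A)$.
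\item For each point $r$ in the list, set $e^0=0\in\reals^K$, and for $j=1,\ldots,J$ let
\[
h_j(x)=\ind\Bigl[\sum_k \frac{e^{j-1}_k}{\sum_iA_{ik}}\,\eta_k(x)>0\Bigr],\qquad e^j=e^{j-1}+r-\rho^A(h_j).
\]
Let $c_r=(h_1+\cdots+h_J)/J$.
\item Run \textsc{Check}$(k,c_r)$ for all $k$ and $r$, stopping at the first failure. If all pass, \textbf{return} the classifiers $c_r$. Otherwise run \textsc{Fit}$(k)$ for the group $k$ that failed.
\end{enumerate}

\textsc{Check}$(k,h)$: From fresh examples, compute an estimate $\hat\Delta$ of $\Delta_k(h)$ to within $\beta$. If $|\hat\Delta|<2\beta$, pass. Otherwise fail, and replace $\eta_k$ by $\min\{1,\ \eta_k\cdot(1+\sign(\hat\Delta)\beta h/2)\}$.

\medskip
\textsc{Fit}$(k)$: Let $h^+=M_{\beta p}(g_k-\eta_k)$ and $h^-=M_{\beta p}(\eta_k-g_k)$. Run \textsc{Check}$(k,\cdot)$ on $h^+$, on $h^-$, and on the constant $1$. Start over as soon as one of them fails, and finish when all three pass.
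\end{algorithm}

We make three remarks before stating the guarantee.
\begin{itemize}
\item The objective does not appear in the algorithm. Only the planner knows it, and the planner could as well be a committee choosing among the trade-offs in $F(A)$.
\item The model need not approach the true conditional probabilities $\E[g_k\mid x]$, which may be impossible to learn. It only has to be right on $\Cb$ and on the classifiers that are returned.
\item Each $c_r$ depends on $x$ only through the values of classifiers returned by $M$. If these ignore a protected attribute, so does $c_r$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$, let $M$ be an agnostic learner for $\Cb$, and let $P$ be any planner that returns at most $N$ points. With suitable sample sizes, the following holds with probability at least $1-\delta$. Algorithm~\ref{alg:main} halts, and for its last table $A$:
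\begin{enumerate}\itemsep0pt
\item[(i)] for every $\bar c\in\Cb$ there is a point $\bar r\in F(A)$ with $\|\rho(\bar c)-\bar r\|\leq\eps$;
\item[(ii)] for every point $r$ in the planner's last list, $\|\rho(c_r)-r\|\leq\eps$.
\end{enumerate}
It makes at most $2K+800K\ln(1/p)/\eps^2$ calls to $M$, each with tolerance $\eps p/10$. It makes at most $1+400K\ln(1/p)/\eps^2$ calls to $P$, each on a table of mass at least $p/2$. The table size, the number of examples, and the running time outside $P$ are $\poly(K,N,1/\eps,1/p,1/\delta)$.
\end{theorem}

In words, the planner is offered every trade-off that $\Cb$ can achieve, and whatever it selects is delivered on the real population. The proof is in Appendix~\ref{ap:main}.

Suppose in particular that $f$ is $L$-Lipschitz, and that the planner returns $r$ with $f(r)\leq\alpha\min_{F(A)}f+\eps'$ for some $\alpha>0$. By (i), $\min_{F(A)}f\leq\opt(f)+L\eps$. So by (ii),
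\begin{equation}\label{eq:transfer}
f(\rho(c_r))\leq\alpha\,\opt(f)+\eps'+(1+\alpha)L\eps .
\end{equation}
Constraints are treated in the same way. Given a Lipschitz $\psi$, ask the planner to minimize $f$ subject to $\psi(r)\leq\eps$. The output has $\psi(\rho(c_r))\leq2\eps$ and competes with every $\bar c$ that has $\psi(\rho(\bar c))\leq0$.

\section{Group Learning Applications}\label{sec:apps}

We first determine which objectives can be learned in polynomial time. We then turn to completely arbitrary objectives, and finally to objectives that are not defined by groups.

\subsection{Efficiently Learnable Objectives}

As usual, a class may be indexed by a size parameter such as the dimension, and polynomial time includes a polynomial dependence on that parameter.

\begin{corollary}\label{cor:char}
Let $\calF$ be a family of Lipschitz objectives, with no bound on their number of arguments $K$. The following are equivalent.
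\begin{enumerate}\itemsep0pt
\item[(a)] Given $f\in\calF$ and an $n\times K$ table $A$ of mass at least $p$, one can find $t$ with $f(\rho^A(t))\leq\min_{F(A)}f+\eps$, with probability at least $2/3$, in time $\poly(n,K,1/\eps,1/p)$.
\item[(b)] For every class $\Cb$ that has an agnostic learner, given $f\in\calF$, any $K$ groups of probability at least $p$, and examples from any $\mu$, one can find an efficiently computable classifier $c$ with $f(\rho(c))\leq\opt(f)+\eps$, with probability at least $1-\delta$, in time $\poly(K,1/\eps,1/p,1/\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a). Repeating the planning algorithm and keeping its best answer makes its failure probability exponentially small. Now apply Theorem~\ref{thm:main} and (\ref{eq:transfer}), with $\alpha=1$ and both accuracies equal to $\eps/3$.

Assume (b), and let $A$ be a table. Take $\calX=[n]$ and let $\Cb$ consist of all classifiers on $[n]$. Taking the majority label at each point is an agnostic learner for this class, in time polynomial in $n$. Let $z=x$ be uniform on $[n]$ and let $g_k(i)=A_{ik}$. Then $\rho(c)=\rho^A(c(1),\ldots,c(n))$, so the classifier from (b) solves the planning problem.
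\end{proof}

Algorithms for finite optimization problems now become learning algorithms. Here is a first example.

\begin{corollary}\label{cor:concave}
Fix $\theta\in(0,1]$. Let $f(r)=\sum_k\phi_k(r_k)$, where each $\phi_k:[0,1]\to\reals$ is concave and satisfies $|\phi_k(a)-\phi_k(b)|\leq L|a-b|^\theta$. Given an agnostic learner for $\Cb$, one can find $c$ with $f(\rho(c))\leq\opt(f)+\eps$, with probability at least $1-\delta$, in time $\poly(K,L,1/\eps,1/p,1/\delta)$.
\end{corollary}

\begin{proof}
The function $t\mapsto f(\rho^A(t))$ is concave, so it is minimized at the indicator vector of some set $S\subseteq[n]$. As a function of $S$, each $\rho^A_k$ is additive with nonnegative weights, and a concave function of such a quantity is submodular. Hence $f(\rho^A(\cdot))$ is a submodular set function. Such a function can be minimized exactly with $\poly(n)$ evaluations and operations \citep{Schrijver00}. Use this planner in Theorem~\ref{thm:main}, with accuracy $\min\{1/2,(\eps/(2KL))^{1/\theta}\}$. Each of (i) and (ii) then costs at most $\eps/2$ in the objective.
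\end{proof}

Since $\phi(1-a)$ is concave whenever $\phi(a)$ is, the corollary covers false negative rates as well as false positive rates. In particular it covers (\ref{eq:sqrt}).

Approximation ratios carry over too. Suppose we wish to maximize a convex quadratic $\|W\rho(c)+b\|_2^2$, such as a welfare function with increasing returns. On a table, the maximum is attained at some $t=(1+s)/2$ with $s\in\{\pm1\}^n$. One extra sign variable absorbs the constant term and turns the problem into maximizing a positive semidefinite form over sign vectors. For that problem, randomized rounding of a semidefinite program achieves a $2/\pi$ fraction of the optimum in expectation \citep{Nesterov98}. By repetition and (\ref{eq:transfer}), we can learn a classifier whose value is at least $2/\pi$ times the best in $\Cb$, minus $\eps$. The time is polynomial in $K$, $1/\eps$, $1/p$, and the size and magnitude of $(W,b)$.

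\subsection{Arbitrary Objectives}

When nothing is known about $f$, the planner can list a net of $F(A)$. Because the groups are drawn from one population, the net can be far smaller than a grid on $[0,1]^K$.

\begin{lemma}\label{lem:net}
Let $A$ be an $n\times K$ table of mass at least $p$, and let $N=\min\{\lceil1/\eps\rceil^K,\ (2K+1)^{1/(4p\eps^2)}\}$. In time $N\cdot\poly(n,K,1/\eps,1/p)$ one can list at most $N$ points of $F(A)$ such that every point of $F(A)$ is within $\eps$ of one of them.
\end{lemma}

The proof is in Appendix~\ref{ap:learning}. Using this planner in Theorem~\ref{thm:main}, with accuracy $\eps/3$ in both places, gives the following.

\begin{corollary}\label{cor:menu}
Let $N=\min\{\lceil3/\eps\rceil^K,\ (2K+1)^{5/(p\eps^2)}\}$. Using $O(K\log(2/p)/\eps^2)$ calls to an agnostic learner and time $\poly(N,K,1/\eps,1/p,1/\delta)$, one can find at most $N$ classifiers such that, with probability at least $1-\delta$, every $\bar c\in\Cb$ has its rate vector within $\eps$ of the rate vector of one of them. In particular, for every $L$-Lipschitz $f$, the list contains a classifier with objective at most $\opt(f)+L\eps$.
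\end{corollary}

The net also helps outside of learning. Consider a problem such as facility location, in which a choice $c$ gives $n$ known customers losses $t(c)\in[0,1]^n$, and $A$ records their groups. The vector of average group losses $\ell(c)=\rho^A(t(c))$ lies in $F(A)$. Convex Lipschitz functions of $\ell(c)$ can be minimized over randomized choices with $\poly(K,1/\eps)$ calls to a linear optimizer \citep[Section~6]{AIK18}. For each point $r$ of an $\eps/3$-net, minimize $\|\ell(c)-r\|$ to within $\eps/3$. One of the resulting loss vectors is within $\eps$ of the optimal one. So any Lipschitz objective can be minimized with $(2K)^{O(1/(p\eps^2))}$ calls to a linear optimizer, which is polynomial in $K$ for fixed $p$ and $\eps$.

\subsection{Objectives Without Groups}

An \emph{audit of size $m$} is an efficiently computable function $G:(\calZ\times\{0,1\})^m\to[0,1]$. It sees everything about $m$ individuals, including the decisions they received, and outputs a penalty. Its objective is
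\[
\Phi(c)=\E\,G\bigl((z_1,d_1),\ldots,(z_m,d_m)\bigr),
\]
where the pairs $(z_i,d_i)$ are independent, $z_i\sim\mu$, and $d_i=1$ with probability $c(x_i)$. Average loss is the case $m=1$. The case $m=2$ includes the probability that similar people are treated differently, and the probability that someone is rejected while a less qualified person is accepted. No structure is assumed of $G$.

\begin{corollary}\label{cor:audit}
For every audit of size $m$, one can find $c$ with $\Phi(c)\leq\inf_{\bar c\in\Cb}\Phi(\bar c)+\eps$, with probability at least $9/10$, using $O(m^68^m/\eps^6)$ calls to an agnostic learner for $\Cb$. For fixed $m$, the remaining time is $2^{\tilde O(1/\eps^2)}$.
\end{corollary}

The proof, in Appendix~\ref{ap:learning}, builds a small set of random groups whose rates nearly determine $\Phi$.

\section{Lower Bounds}\label{sec:lower}

The \emph{record} of an individual consists of their label and group memberships. A \emph{black-box reduction} sees the features only through the classifiers that the learner returns. After receiving $h_1,\ldots,h_t$, it is told the exact joint distribution of the record and $h_1(x),\ldots,h_t(x)$. Its next query $q$ may be any $[-1,1]$-valued function of these variables, and the answer satisfies (\ref{eq:oracle}). After at most $T$ queries it outputs a classifier that is any function of $h_1(x),\ldots,h_T(x)$. It may use randomness and unlimited computation. It must work for every $\mu$, every $\Cb$, and every learner of tolerance $\tau$. Algorithm~\ref{alg:main} is a reduction of this kind.

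A \emph{mixture reduction} must output a convex combination of $h_1,\ldots,h_T$ and the constants $0$ and $1$. The algorithm of \citet{AIK18} is an example. Our first bound shows that Corollary~\ref{cor:concave} is out of reach of such reductions.

\begin{theorem}\label{thm:mixture}
Let $K=2n$ with $n$ odd, and consider the objective (\ref{eq:sqrt}) applied to the false positive and false negative rates of $n$ sensitive groups, with $p=1/4$. A mixture reduction that achieves $\opt(f)+1/(200K)$ with probability at least $1/2$ needs at least $e^{K/16}/2$ calls, even if $\tau=0$.
\end{theorem}

The second bound applies to all black-box reductions.

\begin{theorem}\label{thm:lower}
There is a constant $a>0$ such that the following holds for all $K\geq5$, $0<\eps\leq a$ and $0<\tau\leq1/2$. For some Lipschitz objective $f$ on $K$ groups, with $p=1/2$, any black-box reduction that achieves $\opt(f)+\eps$ with probability at least $1/2$ needs at least
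\[
\frac{aK}{\ln^2(1/\tau)}\,\min\Bigl\{K,\ \frac{1}{\eps^2\ln(1/\eps)}\Bigr\}
\]
calls to a learner of tolerance $\tau$.
\end{theorem}

Thus for $K\geq1/\eps^2$ and any inverse-polynomial tolerance, the number of calls in Theorem~\ref{thm:main} is optimal up to logarithmic factors.

Both proofs, given in Appendix~\ref{ap:lower}, plant one good classifier chosen from many candidates. The rest of the class consists of decoys that look like averages of candidates, so only a few candidates can beat all the decoys on any one query. For Theorem~\ref{thm:lower} the decoys must also be useless as features. We build them from signals so weak that, even taken all together, they almost never change the best decision.

\section{Conclusions}

For binary classification, neither non-convexity nor a large number of groups forces many calls to a learning algorithm. Nearly linearly many calls suffice, and the only difficulty that remains is one that would be present if the population were fully known.

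The price is that the output is an ensemble built on the learner's classifiers, and Theorem~\ref{thm:mixture} shows that mixtures cannot replace it. We have not optimized the polynomial number of examples. We have not determined the best dependence on $\eps$ when $K$ is much smaller than $1/\eps^2$. Our results also do not cover the reduction from squared-loss regression to classification given by \citet{AIK18}, since that loss is not linear in the predictor.

\begin{thebibliography}{99}\small\itemsep0pt

\bibitem[Agarwal et~al.(2018)]{ABDLW18}
A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.

\bibitem[Alabi et~al.(2018)]{AIK18}
D.~Alabi, N.~Immorlica, and A.~T. Kalai. Unleashing linear optimizers for group-fair learning and optimization. \emph{COLT}, 2018. arXiv:1804.04503.

\bibitem[Casacuberta et~al.(2026)]{CGKRST26}
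S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

\bibitem[Celis et~al.(2019)]{CHKV19}
L.~E. Celis, L.~Huang, V.~Keswani, and N.~K. Vishnoi. Classification with fairness constraints: A meta-algorithm with provable guarantees. \emph{FAT*}, 2019.

\bibitem[Diana et~al.(2022)]{DGKKRS22}
E.~Diana, W.~Gill, M.~Kearns, K.~Kenthapadi, A.~Roth, and S.~Sharifi-Malvajerdi. Multiaccurate proxies for downstream fairness. \emph{FAccT}, 2022.

\bibitem[Freund(1995)]{Freund95}
Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121(2), 1995.

\bibitem[Frieze and Kannan(1999)]{FK99}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2), 1999.

\bibitem[Frieze et~al.(2004)]{FKV04}
A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{Journal of the ACM}, 51(6), 2004.

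\bibitem[Globus-Harris et~al.(2023)]{GGJKMR23}
I.~Globus-Harris, V.~Gupta, C.~Jung, M.~Kearns, J.~Morgenstern, and A.~Roth. Multicalibrated regression for downstream fairness. \emph{AIES}, 2023. arXiv:2209.07312.

\bibitem[Gopalan et~al.(2022)]{GKRSW22}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. \emph{ITCS}, 2022.

\bibitem[Gopalan et~al.(2023)]{GHKRW23}
P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.

\bibitem[Gopalan et~al.(2024)]{GHR24}
P.~Gopalan, L.~Hu, and G.~N. Rothblum. On computationally efficient multi-class calibration. \emph{COLT}, 2024.

\bibitem[Hardt and Rothblum(2010)]{HR10}
M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR18}
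\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

\bibitem[Hu et~al.(2023)]{HLRY23}
L.~Hu, I.~Livni-Navon, O.~Reingold, and C.~Yang. Omnipredictors for constrained optimization. \emph{ICML}, 2023. arXiv:2209.07463.

\bibitem[Kearns et~al.(2018)]{KNRW18}
M.~Kearns, S.~Neel, A.~Roth, and Z.~S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. \emph{ICML}, 2018.

\bibitem[Narasimhan et~al.(2015)]{NRSA15}
H.~Narasimhan, H.~Ramaswamy, A.~Saha, and S.~Agarwal. Consistent multiclass algorithms for complex performance measures. \emph{ICML}, 2015.

\bibitem[Nesterov(1998)]{Nesterov98}
Y.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9, 1998.

\bibitem[Rivkin et~al.(2026)]{ROK26}
J.~Rivkin, P.~Okoroafor, and M.~P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

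\bibitem[Schrijver(2000)]{Schrijver00}
A.~Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{Journal of Combinatorial Theory, Series B}, 80(2), 2000.

\bibitem[Trevisan et~al.(2009)]{TTV09}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\bibitem[Xian and Zhao(2024)]{XZ24}
R.~Xian and H.~Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.

\bibitem[Zhao et~al.(2021)]{ZKSME21}
S.~Zhao, M.~P. Kim, R.~Sahoo, T.~Ma, and S.~Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

For the current model, let $\calH=\{x\mapsto\ind[w\cdot\eta(x)>0]:w\in\reals^K\}$. It contains the constant $1$ because $\eta$ is positive. The algorithm uses examples in three kinds of steps, and we call such a step \emph{accurate} in the following cases.
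\begin{itemize}\itemsep0pt
\item A call to $M$ is accurate if (\ref{eq:oracle}) holds.
\item A check is accurate if $|\hat\Delta-\Delta_k(h)|\leq\beta$.
\item A draw of a table is accurate if
\begin{equation}\label{eq:uniform}
\Bigl|\frac1n\sum_i\eta_k(x_i)h(x_i)-\E[\eta_kh]\Bigr|\leq\beta p\qquad\text{for all }k\in[K]\text{ and }h\in\calH .
\end{equation}
\end{itemize}
Conditioned on the past, each step is accurate with probability at least $1-\delta'$ if it uses $\poly(K,1/\beta,1/p,1/\delta')$ fresh examples. For $M$ this is the definition. For a check, it suffices to estimate $\E[(g_k-\eta_k)h]$ and $p_k$ to within $\beta p^2/4$, using Hoeffding's inequality. For a table, $\eta$ is fixed before the draw and $\calH$ has VC dimension at most $K$. By symmetrization and Sauer's lemma, the largest deviation in (\ref{eq:uniform}) is $O\bigl(\sqrt{(K\log n+\log(K/\delta'))/n}\bigr)$ with probability at least $1-\delta'$.

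We first bound the number of corrections to the model.

\begin{lemma}\label{lem:potential}
As long as all checks are accurate, at most $4\ln(1/p)/\beta^2$ checks fail for each group $k$.
\end{lemma}

\begin{proof}
Let $\Psi=\E[\eta_k-g_k\ln\eta_k]$. Initially $\Psi=p+p_k\ln(1/p)\leq p_k+p_k\ln(1/p)$. For $v\in(0,1]$ and $g\in[0,1]$ we have $v-g\ln v\geq v+g(1-v)\geq g$. So $\Psi\geq p_k$ at all times.

Suppose a check on $h$ fails, and let $u=\sign(\hat\Delta)\beta h/2$. Accuracy gives $\sign(\hat\Delta)\Delta_k(h)\geq\beta$, so $\E[(g_k-\eta_k)u]\geq\beta^2p_k/2$. Since $|u|\leq\beta/2\leq1/2$, we have $\ln(1+u)\geq u-u^2$. Multiplying $\eta_k$ by $1+u$ therefore changes $\Psi$ by
\[
\E[\eta_ku-g_k\ln(1+u)]\leq-\E[(g_k-\eta_k)u]+\E[g_ku^2]\leq-\frac{\beta^2p_k}{2}+\frac{\beta^2p_k}{4}=-\frac{\beta^2p_k}{4}.
\]
Truncating at $1$ does not increase $\Psi$, because $v-g\ln v$ is nondecreasing for $v\geq1$. The total decrease is at most $p_k\ln(1/p)$, and the lemma follows.
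\end{proof}

Next we show that step 2 reproduces the plan on the table. This is the usual perceptron argument.

\begin{lemma}\label{lem:realize}
For every $r\in F(A)$, the classifier built in step 2 satisfies $c_r\in\conv\calH$ and $\|\rho^A(c_r)-r\|\leq\beta$.
\end{lemma}

\begin{proof}
Clearly $h_j\in\calH$. It accepts exactly the rows $i$ for which $t_i$ has a positive coefficient in the linear function $e^{j-1}\cdot\rho^A(t)$, so it maximizes that function over $[0,1]^n$. Since $r\in F(A)$, we get $e^{j-1}\cdot(r-\rho^A(h_j))\leq0$. Hence
\[
\|e^j\|_2^2\leq\|e^{j-1}\|_2^2+\|r-\rho^A(h_j)\|_2^2\leq\|e^{j-1}\|_2^2+K .
\]
Thus $r-\rho^A(c_r)=e^J/J$ has Euclidean norm at most $\sqrt{K/J}\leq\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Resources.} Suppose all steps so far are accurate. By Lemma~\ref{lem:potential}, at most $R=400K\ln(1/p)/\eps^2$ checks have failed. Every attempt within \textsc{Fit}, other than the first for each group, is triggered by a failed check. So there are at most $K+R$ attempts and $2(K+R)$ calls to $M$. Every round of the main loop other than the last contains a failed check in step 3, so there are at most $R+1$ rounds. The number of steps that use examples is therefore at most $Q=5(K+R)+(R+1)(KN+1)$. With $\delta'=\delta/Q$, all steps are accurate and the algorithm halts with probability at least $1-\delta$. We assume this from now on.

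To evaluate $\eta$ at a point, replay the at most $R$ updates in order. Each uses a constant, a classifier returned by $M$, or an average of $J$ thresholds of values already computed. So the running time outside $P$ is polynomial.

\emph{The model is accurate on $\Cb$.} A passed check implies $|\Delta_k(h)|\leq3\beta$. When \textsc{Fit}$(k)$ finishes, (\ref{eq:oracle}) gives $\Delta_k(h^-)-\beta\leq\Delta_k(\bar c)\leq\Delta_k(h^+)+\beta$ for all $\bar c\in\Cb$. At the start of a round, no $\eta_k$ has changed since \textsc{Fit}$(k)$ last finished. So at the start of every round,
\begin{equation}\label{eq:fit}
|\Delta_k(1)|\leq3\beta\quad\text{and}\quad|\Delta_k(\bar c)|\leq4\beta\qquad\text{for all }k\in[K]\text{ and }\bar c\in\Cb .
\end{equation}

\emph{The table represents the model.} Define the simulated rates and their empirical versions by
\[
\tilde\rho_k(h)=\frac{\E[\eta_kh]}{p_k}=\rho_k(h)-\Delta_k(h),\qquad \hat\rho_k(h)=\frac1{np_k}\sum_i\eta_k(x_i)h(x_i).
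\]
By (\ref{eq:uniform}) and linearity, $\|\hat\rho(h)-\tilde\rho(h)\|\leq\beta$ for all $h\in\conv\calH$. Taking $h=1$ and using (\ref{eq:fit}) gives $|\hat\rho_k(1)-1|\leq4\beta$. So column $k$ has mean $p_k\hat\rho_k(1)\geq p/2$, in every round. Moreover $\hat\rho_k(h)=\rho_k^A(h)\hat\rho_k(1)$ and $\rho_k^A(h)\in[0,1]$, so $|\rho^A_k(h)-\hat\rho_k(h)|\leq4\beta$. Hence
\begin{equation}\label{eq:table}
\|\rho^A(h)-\tilde\rho(h)\|\leq5\beta\qquad\text{for all }h\in\conv\calH .
\end{equation}

\emph{Proof of (i).} Let $\bar c\in\Cb$ and $w\in\reals^K$. Put $s(x)=\sum_kw_k\eta_k(x)/p_k$ and $h=\ind[s>0]\in\calH$. Then
\[
w\cdot\tilde\rho(\bar c)=\E[s\bar c]\leq\E[sh]=w\cdot\tilde\rho(h).
\]
This holds for every $w$, so by the separating hyperplane theorem $\tilde\rho(\bar c)$ lies in the closed convex hull of $\tilde\rho(\calH)$. Choose $h'\in\conv\calH$ with $\|\tilde\rho(h')-\tilde\rho(\bar c)\|\leq\beta$, and let $\bar r=\rho^A(h')\in F(A)$. By (\ref{eq:table}) and (\ref{eq:fit}), $\|\bar r-\rho(\bar c)\|\leq5\beta+\beta+4\beta=\eps$.

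\emph{Proof of (ii).} In the last round all checks pass, so $\|\tilde\rho(c_r)-\rho(c_r)\|\leq3\beta$. By Lemma~\ref{lem:realize} and (\ref{eq:table}), $\|r-\rho(c_r)\|\leq\beta+5\beta+3\beta\leq\eps$.
\end{proof}

\subsection{Learning Proofs}\label{ap:learning}

\begin{proof}[Proof of Lemma \ref{lem:net}]
For the first bound, cover $[0,1]^K$ by $\lceil1/\eps\rceil^K$ boxes of side at most $\eps$. By linear programming, find a point of $F(A)$ in each box that contains one.

For the second, let $A_k\in[0,1]^n$ be column $k$, and let $a_k\geq p$ be its mean. A \emph{move} replaces $t$ by $t\pm\eps A_k$, clipped to $[0,1]^n$. Start from $t=(1/2,\ldots,1/2)$, and list $\rho^A(t)$ for every $t$ reached in at most $1/(4p\eps^2)$ moves. There are $2K$ possible moves, so the list has the stated size.

Fix $t^*\in[0,1]^n$. Suppose that $s(\rho^A_k(t^*)-\rho^A_k(t))>\eps$ for some $k$ and some sign $s$, that is, $\frac sn A_k\cdot(t^*-t)>\eps a_k$. Since $\frac1n\|A_k\|_2^2\leq a_k$,
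\[
\tfrac1n\|t^*-t-s\eps A_k\|_2^2\leq\tfrac1n\|t^*-t\|_2^2-2\eps^2a_k+\eps^2a_k\leq\tfrac1n\|t^*-t\|_2^2-p\eps^2 .
\]
Clipping does not increase the distance to $t^*$. Initially $\frac1n\|t^*-t\|_2^2\leq1/4$. So after at most $1/(4p\eps^2)$ such moves, $\|\rho^A(t^*)-\rho^A(t)\|\leq\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:audit}]
A \emph{context} $\omega$ consists of a position $i\in[m]$ and pairs $(z_j,d_j)$ for the other positions. Let $\psi_\omega(z)\in[-1,1]$ be the value of $G$ with $(z,1)$ in position $i$, minus its value with $(z,0)$ there. Let $\nu$ be the distribution on contexts in which $i$ and the $d_j$ are uniform and $z_j\sim\mu$, all independently.

Let $c,c'$ be any two classifiers, and let $v=c-c'$. Switching the positions from $c'$ to $c$ one at a time gives
\[
\Phi(c)-\Phi(c')=m\,\E_{\omega\sim\nu}\bigl[\pi(\omega)\,\E_z[\psi_\omega v]\bigr].
\]
Here $\pi(\omega)$ is $2^{m-1}$ times the probability of the decisions $(d_j)_{j\neq i}$ given $(z_j)_{j\neq i}$, when positions before $i$ use $c$ and positions after $i$ use $c'$. We have $\E_\nu\pi=1$ and $0\leq\pi\leq2^m$, so $\E_\nu\pi^2\leq2^m$. By Cauchy--Schwarz,
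\begin{equation}\label{eq:hybrid}
|\Phi(c)-\Phi(c')|\leq m2^{m/2}\Bigl(\E_{\omega\sim\nu}\bigl(\E_z[\psi_\omega v]\bigr)^2\Bigr)^{1/2}.
\end{equation}

Let $\kappa=\eps/(12m2^{m/2})$ and $s=\lceil30/\kappa^4\rceil$. Draw $s$ independent contexts from $\nu$, and call their functions $\psi_1,\ldots,\psi_s$. Define
\[
\Gamma(z,z')=\E_\nu[\psi_\omega(z)\psi_\omega(z')],\qquad\hat\Gamma(z,z')=\frac1s\sum_{j=1}^s\psi_j(z)\psi_j(z').
\]
At each $(z,z')$, the estimate $\hat\Gamma$ is unbiased and has variance at most $1/s$. By Markov's inequality, with probability at least $29/30$ the norm of $\Gamma-\hat\Gamma$ in $L^2(\mu\times\mu)$ is at most $\kappa^2$. In that event, simultaneously for all $v$ with $|v|\leq1$,
\begin{equation}\label{eq:kernel}
\E_\nu\bigl(\E_z[\psi_\omega v]\bigr)^2=\E_{z,z'}[\Gamma(z,z')v(z)v(z')]\leq\frac1s\sum_j\bigl(\E_z[\psi_jv]\bigr)^2+\kappa^2 .
\end{equation}

Apply Corollary~\ref{cor:menu} to the groups $g_0=1$ and $g_j=(2+\psi_j)/3$ for $j\in[s]$, with $p=1/3$, accuracy $\kappa$, and $\delta=1/30$. This takes $O(s/\kappa^2)=O(m^68^m/\eps^6)$ calls. For each $\bar c\in\Cb$, the list contains a classifier $c$ with $\|\rho(c)-\rho(\bar c)\|\leq\kappa$. For $v=c-\bar c$ we then have
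\[
|\E[\psi_jv]|=|3\E[g_jv]-2\E[g_0v]|\leq5\kappa .
\]
By (\ref{eq:hybrid}) and (\ref{eq:kernel}), $|\Phi(c)-\Phi(\bar c)|\leq m2^{m/2}\sqrt{26}\,\kappa\leq\eps/2$.

Finally, use fresh examples to estimate $\Phi$ to within $\eps/4$ on the whole list, with probability at least $29/30$, and output the classifier with the smallest estimate. The list has $(2s+3)^{O(1/\kappa^2)}$ entries, which gives the running time.
\end{proof}

\subsection{Lower Bound Proofs}\label{ap:lower}

In both proofs the instance is chosen at random, so we may fix the coins of the reduction. In both, the learner returns members of $\Cb$.

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
Let the label $y\in\{0,1\}$ and the attributes $b_1,\ldots,b_n\in\{\pm1\}$ be independent and uniform, and let $x=(y,b)$. The $k$th sensitive group is $\{b_k=1\}$.

Choose $U\subseteq\{\pm1\}^n$ greedily so that distinct elements differ in at least $n/4$ coordinates. By Hoeffding's inequality, each choice excludes at most an $e^{-n/8}$ fraction of the cube, so $|U|\geq e^{n/8}$. For $u\in U$ define the \emph{candidate}
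\[
c_u(x)=\frac34\,y+\frac{1+\sign(u\cdot b)}{8}.
\]
The \emph{decoys} are the classifiers $(c_u+c_{u'})/2$ for distinct $u,u'\in U$. The class $\Cb$ consists of the decoys and one candidate $c_{u^*}$, with $u^*$ uniform in $U$.

Let $S=\sum_kb_k$ and $\lambda=\E|S|/n$. By H\"older's inequality, $(\E|S|)^2\geq(\E S^2)^3/\E S^4\geq n/3$, so $\lambda^2\geq1/(3n)$. By symmetry, $\E[\sign(u\cdot b)\mid b_k=1]=\lambda u_k$. Therefore
\[
\FPR_k(c_u)=(1+\lambda u_k)/8,\qquad\FNR_k(c_u)=(1-\lambda u_k)/8 .
\]
Every candidate has objective $\chi/\sqrt8$, where $\chi=(\sqrt{1+\lambda}+\sqrt{1-\lambda})/2\leq1-\lambda^2/8$. For a decoy, both rates equal $1/8$ in at least $n/4$ groups, and in the other groups the rates are those of a candidate. So its objective exceeds that of a candidate by at least
\[
\frac{1-\chi}{4\sqrt8}\geq\frac{1}{96\sqrt8\,n}>\frac1{200K}.
\]
The constants $0$ and $1$ have objective $1/2$, which is larger still. The objective is concave, so every mixture of decoys and constants misses the optimum by more than $1/(200K)$.

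On query $q$, the learner returns the decoy $h$ that maximizes $\E[qh]$, with ties broken in a fixed order, unless $c_{u^*}$ is strictly better. In that case it returns $c_{u^*}$. Consider the run in which every query is answered by the best decoy. This run does not depend on $u^*$. On each of its queries, at most one candidate is strictly better than the best decoy, since otherwise the average of two such candidates would be a better decoy. So with probability at least $1-T/|U|$ the actual run coincides with this one, and the reduction fails. Hence $T\geq|U|/2\geq e^{K/16}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set
\[
n=\Bigl\lfloor\frac{K-1}4\Bigr\rfloor,\quad\gamma=100\eps,\quad D=\min\Bigl\{n,\Bigl\lfloor\frac1{800\gamma^2\ln(8/\gamma)}\Bigr\rfloor\Bigr\},\quad\Lambda=\lceil32\ln(1/\tau)\rceil .
\]
For small enough $a$ we have $\gamma\leq1/8$ and $D\geq1$. We prove that $T\geq nD/(8\Lambda^2)$, which implies the theorem. In this proof a classifier $c$ is written in its signed form $h=2c-1\in[-1,1]$. A signed classifier that maximizes $\E[qh]$ to within $\tau$ is a valid answer in (\ref{eq:oracle}).

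\emph{The population.} The record consists of $4n$ independent uniform signs $y_i,b_i,b'_i,b''_i$, indexed by $i\in\mathbb{Z}_n$. Each sign defines the group on which it equals $1$. The remaining $K-4n\geq1$ groups are the whole population.

A \emph{candidate} is a pair $e=(i,j)$ with $i\in\mathbb{Z}_n$ and $0\leq j<D$. Its \emph{triple} is the set of variables $\{b_i,b'_j,b''_{i+j}\}$. Distinct triples share at most one variable. Write
\[
y_e=y_i,\qquad B_e=b_i+b'_j+b''_{i+j},\qquad\sigma_e=\sign(B_e),\qquad m_e=(1-\gamma)\sigma_e+\gamma y_e .
\]
Each candidate has a \emph{weak signal} $\xi_e\in\{\pm1\}$. Given the record, these signals are independent, and $\xi_e$ has mean $4\gamma y_e$.

One candidate $e^*$ is planted uniformly at random. For each individual, an independent coin sets $h^*=y_{e^*}$ with probability $\gamma$, and $h^*=\sigma_{e^*}$ otherwise. The features are $x=(b,b',b'',\xi,h^*)$, and $h^*$ will belong to $\Cb$.

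\emph{The objective.} Let $V(h)=\max_e\E[(2y_e+B_e)h]$. The correlation of $h$ with one sign of the record is twice the difference between that group's rate and the rate of the whole population. So $V$ is a $20$-Lipschitz function of the rate vector, and $f=-V/20$ is Lipschitz. Since $\E|B_e|=3/2$,
\begin{equation}\label{eq:planted}
V(h^*)\geq\tfrac32(1-\gamma)+2\gamma=\tfrac32+\tfrac\gamma2 .
\end{equation}

\emph{The weak signals are useless.} Let $h$ be any $[-1,1]$-valued function of $(b,b',b'',\xi)$, and let $e=(i,j)$. By Bayes' rule, the conditional mean of $y_i$ given these variables is $\zeta=\tanh(\theta S)$, where $S=\sum_{j'}\xi_{(i,j')}$ and $\theta=\operatorname{artanh}(4\gamma)\leq5\gamma$. The variable $B_e$ is symmetric, is independent of $\zeta$, and satisfies $|B_e|\geq1$. Hence
\[
\E[(2y_e+B_e)h]\leq\E|2\zeta+B_e|=\E\max\{2|\zeta|,|B_e|\}\leq\tfrac32+\Pr\bigl[|\zeta|>\tfrac12\bigr].
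\]
The event $|\zeta|>1/2$ requires $|S|>1/(10\gamma)$. Given $y_i$, the sum $S$ has $D$ independent terms, and its mean has absolute value $4\gamma D\leq1/(20\gamma)$. By Hoeffding's inequality, the event has probability at most $2\exp(-1/(800\gamma^2D))\leq\gamma/4$. So $V(h)\leq3/2+\gamma/4$. By (\ref{eq:planted}), the objective of $h$ exceeds $\opt(f)$ by at least $\gamma/80>\eps$.

In particular, constant classifiers fail, so at least one call is needed. We may therefore assume that $nD\geq8\Lambda^2$.

\emph{The decoys.} Call a set $U$ of $\Lambda$ candidates \emph{spread} if their triples are pairwise disjoint or all contain one common variable. Any $3\Lambda^2$ candidates include a spread set. Indeed, if no variable lies in $\Lambda$ of their triples, then each triple meets fewer than $3\Lambda$ of the triples, itself included, and a greedy choice finds $\Lambda$ disjoint ones.

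For each spread set $U$, let the \emph{decoy} $h_U$ be the result of clipping
\[
\tilde h_U=\frac1\Lambda\sum_{e\in U}\Bigl((1-\gamma)\sigma_e+\frac{\xi_e}4\Bigr)
\]
to $[-1,1]$. Clipping changes the value by at most $1/4$, and only when $|\frac1\Lambda\sum_{e\in U}\sigma_e|>3/4$. Conditioned on the common variable, if there is one, the $\sigma_e$ with $e\in U$ are independent and have the same mean, which is $0$ or $\pm1/2$. Hoeffding's inequality gives
\begin{equation}\label{eq:clip}
\E|h_U-\tilde h_U|\leq\tfrac14\cdot2e^{-\Lambda/32}\leq\tau/2 .
\end{equation}
The class $\Cb$ consists of $h^*$ and the decoys. On query $q$, the learner finds the decoy $h_U$ that maximizes $\E[qh_U]$, with ties broken in a fixed order. It returns $h^*$ if $\E[qh^*]>\E[qh_U]+\tau$, and $h_U$ otherwise.

\emph{Few candidates are exposed.} Consider the run in which every query is answered by the best decoy. The joint distribution of the record and $\xi$ does not depend on $e^*$, so neither does this run. Let $q_t$ and $h_{U_t}$ be its queries and answers, and let $W_t=U_1\cup\cdots\cup U_{t-1}$. The query $q_t$ is a function of the record and of $(\xi_e)_{e\in W_t}$. Consequently
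\begin{equation}\label{eq:means}
\E[q_th^*]=\E[q_tm_{e^*}],\qquad\text{and}\qquad\E[q_t\tilde h_U]=\frac1\Lambda\sum_{e\in U}\E[q_tm_e]\quad\text{whenever }U\cap W_t=\emptyset .
\end{equation}

Say that $e$ is \emph{exposed} at time $t$ if $\E[q_tm_e]>\E[q_th_{U_t}]+\tau$. Suppose that $3\Lambda^2$ candidates outside $W_t$ were exposed at time $t$. They would include a spread set $U$, and (\ref{eq:clip}) and (\ref{eq:means}) would give $\E[q_th_U]>\E[q_th_{U_t}]+\tau/2$. This contradicts the choice of $U_t$. Counting also the candidates in $U_1\cup\cdots\cup U_T$, at most $(3\Lambda^2+\Lambda)T\leq4\Lambda^2T$ candidates are ever exposed.

If $e^*$ is never exposed, then by (\ref{eq:means}) and induction on $t$, the actual run coincides with this one. Its output is then a function of $(b,b',b'',\xi)$, and so it fails. The success probability is thus at most $4\Lambda^2T/(nD)$, which gives $T\geq nD/(8\Lambda^2)$.
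\end{proof}

\end{document}
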